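# The price of weight sharing: Memorization by the GLM-tron through locally decodable codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized linear model with weight sharing predicts $n$ outputs as $u(A(x)\theta)$. On $m$ noiseless examples, the GLM-tron and its mirror descent extension, the Reflectron, converge to an interpolator. We ask how the risk of this limit depends on $n$ when $\|A(x)\|$, $\|\theta\|$ and the Lipschitz constant of $u$ are at most one. For every invertible link the risk is $O(\log(2nm)/m)$. For the ReLU we prove that it can be as large as $n^{-o(1)}\min\{1,\sqrt n/m\}$. In our example the GLM-tron errs on every input it has not seen, although the minimum-norm interpolator is exact after one sample. A second example defeats all well-conditioned potentials simultaneously. We also show that the uniform convergence rate of the ReLU model is $\min\{1,\sqrt{n/m}\}$, up to a factor $n^{o(1)}$. The proofs make the learning dynamics encode their own training set in a locally decodable code. The exponent of $n$ in the risk of the limit lies between $1/2$ and $1$, and we show that lowering the upper value would give new lower bounds for such codes.

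## 1 Introduction

Generalized linear models (GLMs) pass a linear predictor through a known monotone link. In the vector-valued version with weight sharing, an input $x$ determines a matrix $A(x)\in\mathbb R^{n\times p}$, and one parameter vector produces all $n$ outputs $u(A(x)\theta)$. A convolutional layer with filter $\theta$ is a familiar example.

The GLM-tron of Kakade et al. (2011) learns scalar GLMs. Boffi and Slotine (2020) extended it to mirror geometries and to weight sharing under the name Reflectron. For weight sharing they prove two kinds of results. Some point on the trajectory has excess risk $O(n^{3/2}/\sqrt m)$, by uniform convergence. Moreover, if the data are realizable and *the link is invertible*, the limit minimizes the potential among all interpolators.

In this work we ask a question that lies between these results. How does the risk of the limit depend on the number of outputs, and does invertibility matter? The outputs of one example jointly have norm $O(1)$, so one might expect $n$ to play almost no role. This is correct for invertible links. For the ReLU, however, the worst-case expected risk $\mathcal E(n,m)$ of the converged GLM-tron satisfies

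$$
n^{-o(1)}\min\Big\{1,\frac{\sqrt n}{m}\Big\}\;\le\;\mathcal E(n,m)\;\le\;O\Big(\frac{n\log^3(2m)}{m}\Big).
$$

The lower bound is our main result. Giving the link an arbitrarily small leak makes the dependence on $n$ logarithmic, and stopping at time $m$ removes it entirely.

The obstacle to a lower bound is the constraint $\|A(x)\|\le1$. It prevents an input from amplifying a small private part of the parameter vector. Many inputs must therefore read whether they were seen from one shared vector, using rows that act separately. This is the task of a locally decodable code. We build a decoder from linear inequalities, and then arrange for the dynamics to carry out the encoding.

### 1.1 Related work and significance

Vardi and Shamir (2021) show that gradient flow on a single ReLU neuron need not find the minimum-norm interpolator, but comes within a factor of two in norm. Lai et al. (2026) bound the distance between the two solutions for high-dimensional random data. With one output, a constant factor in norm barely affects worst-case risk bounds (Srebro et al., 2010). Our work shows that with shared weights the two solutions can differ polynomially in sample complexity.

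For vector-valued prediction, Maurer (2016) gives uniform convergence at rate $\sqrt{n/m}$. Schliserman and Koren (2024), improving on Magen and Shamir (2023), prove a matching lower bound for a specially designed nonsmooth convex loss that couples the outputs. Feldman (2016) constructs smooth convex problems with bad empirical minimizers, using exponentially many rectified units. Burla and Livni (2026) force every empirical minimizer to overfit with a nonsmooth term that maps the sample to a codeword. We share their idea of making the objective encode the sample. To our knowledge, ours are the first lower bounds polynomial in $n$ for this norm-bounded model with a standard elementwise link and the square loss.

For realizable smooth convex losses, suitably stopped gradient methods have dimension-free risk $O(1/m)$ (Lei and Ying, 2020; Nikolakakis et al., 2023). Zhang et al. (2023) conjectured that this rate persists under longer training. The discrete-time form of Theorem 4.2 shows that it need not.

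Briët et al. (2017) connected locally decodable codes to the failure of uniform convergence for functions of small influence on the hypercube. We need a stronger object, namely a decoder made of half-spaces that never rejects a seen input. Ours combines Reed–Muller decoding along curves (Gemmell and Sudan, 1992), the balancing argument of Knuth (1986), and the gap and triangle inequalities for the cut polytope (Deza and Laurent, 1997). We also use the classical fact that many small projections can rotate a vector with little loss of length, which Evron et al. (2022) exploit in continual learning.

## 2 Problem setting and background

Vector norms are Euclidean and matrix norms are spectral. A *problem* consists of a distribution of inputs $x$, matrices $A(x)\in\mathbb R^{n\times p}$ with $\|A(x)\|\le1$, and a vector $\theta$ with $\|\theta\|\le1$. The dimension $p$ is finite but unrestricted. The link $u:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, and acts elementwise. We observe $m$ independent inputs $x_i$ with labels $y_i=u(A(x_i)\theta)$. The risk is

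$$
\varepsilon(\hat\theta)=\mathbb E_x\big\|u(A(x)\hat\theta)-u(A(x)\theta)\big\|^2 .
$$

Its empirical version is $\hat\varepsilon$, and $\mathcal A=\{\hat\varepsilon=0\}$ is the set of interpolators.

Call $\psi\in C^2(\mathbb R^p)$ *$\kappa$-conditioned* if $\nabla\psi(0)=0$ and $I\preceq\nabla^2\psi\preceq\kappa I$. The Reflectron is

$$
\frac{d}{dt}\nabla\psi(\hat\theta)=-\frac1m\sum_{i=1}^mA(x_i)^T\big(u(A(x_i)\hat\theta)-y_i\big),\qquad\hat\theta(0)=0. \tag{1}
$$

The GLM-tron is the case $\psi=\frac12\|\cdot\|^2$. The right side of (1) is minus the gradient of the empirical average of the *matching loss* (Auer et al., 1995),

$$
\ell(\hat\theta;x)=\sum_{r=1}^n\int_{(A(x)\theta)_r}^{(A(x)\hat\theta)_r}\big(u(s)-y_r\big)\,ds. \tag{2}
$$

This loss is convex, has a 1-Lipschitz gradient, vanishes at $\theta$, and satisfies $\|\nabla\ell\|^2\le\|u(A(x)\hat\theta)-y\|^2\le2\ell$.

The following lemma uses the Lyapunov function of Boffi and Slotine (2020).

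**Lemma 2.1** (Convergence to an interpolator). *If $\psi$ is $\kappa$-conditioned, then $\|\hat\theta(t)-\theta\|^2\le\kappa\|\theta\|^2$ for all $t$, and $\hat\theta(t)$ converges to a point $\hat\theta_\infty\in\mathcal A$.*

*Proof.* Let $d_\psi$ be the Bregman divergence. For any $\bar\theta\in\mathcal A$, monotonicity and the Lipschitz bound give $\frac d{dt}d_\psi(\bar\theta\,\|\,\hat\theta)\le-\hat\varepsilon(\hat\theta)$. Taking $\bar\theta=\theta$ gives the norm bound and $\int_0^\infty\hat\varepsilon\,dt<\infty$. Hence some limit point $\bar\theta$ lies in $\mathcal A$. For this point the divergence is nonincreasing and tends to zero along a subsequence, so $\hat\theta(t)\to\bar\theta$. ∎

We will also use a standard comparison. Let $F$ be convex with Lipschitz gradient, let $\dot\xi=-\nabla F(\xi)$, and let $\zeta$ be any $C^1$ curve. Monotonicity of $\nabla F$ gives

$$
\|\xi(t)-\zeta(t)\|\le\|\xi(0)-\zeta(0)\|+\int_0^t\|\dot\zeta+\nabla F(\zeta)\|\,dt'. \tag{3}
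$$

For the ReLU link $u(s)=s_+$, let $\mathcal E(n,m)$ be the supremum of $\mathbb E\,\varepsilon(\hat\theta_\infty)$ for the GLM-tron over all problems with $n$ outputs. Zero rows may always be added, so $\mathcal E$ is nondecreasing in $n$.

## 3 Statistical guarantees

We begin with three upper bounds. They follow from known techniques and serve as benchmarks for the lower bounds.

**Proposition 3.1** (Upper bounds on the risk). *Let $\psi$ be $\kappa$-conditioned.*

1. *If $u$ is injective, then $\mathbb E\,\varepsilon(\hat\theta_\infty)=O(\kappa\log(2nm)/m)$.*
2. *For every link, $\mathbb E\,\varepsilon(\hat\theta_\infty)=O(\kappa n\log^3(2m)/m)$.*
3. *For every link, the GLM-tron at time $t=m$ satisfies $\mathbb E\,\varepsilon(\hat\theta(m))\le4/(m+1)$.*

The proof is in Appendix A.1. The constants are universal. In particular, the first bound requires no lower bound on the slope of $u$.

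## 4 Memorization with a ReLU link

In this section $u(s)=s_+$. For a finite set $I$, let $L^2(I)$ be $\mathbb R^I$ with $\|f\|^2=|I|^{-1}\sum_if(i)^2$. Our parameter spaces are orthogonal sums of such spaces and copies of $\mathbb R$, identified with $\mathbb R^p$ through an orthonormal basis.

A *block* is a linear map $B$ from the parameter space to some $L^2(I)$. It is implemented by $|I|$ rows, each scaled by $|I|^{-1/2}$. If $B\theta=0$, the block has zero labels, contributes $\frac12\|(B\hat\theta)_+\|^2$ to (2), and imposes $B\hat\theta\le0$ on interpolators.

Multiplying a row by $\rho>0$ multiplies its loss by $\rho^2$. Multiplying $\theta$ by $s>0$, and replacing $\psi$ by $s^2\psi(\cdot/s)$, multiplies the trajectory by $s$ and all risks by $s^2$. We therefore construct examples with $\|\theta\|\le\sqrt2$ and divide $\theta$ by 3 at the end.

### 4.1 Decoding by linear inequalities

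Fix a power of two $q\ge8$ and an integer $d\ge2$, and let $\mathbb F$ be the field with $q$ elements. The polynomial functions on $\mathbb F^d$ of total degree less than $q/2$ form a space of dimension $\binom{d+q/2-1}{d}$. Let $k$ be the largest power of two not exceeding this dimension. Then

$$
\max\Big\{8,\ \frac12\Big(\frac q{2d}\Big)^d\Big\}\le k\le q^d. \tag{4}
$$

By linear algebra there are points $\xi_1,\dots,\xi_k$ and polynomials $f_1,\dots,f_k$ in this space with $f_j(\xi_i)=\mathbf 1[i=j]$. Choose an additive character $\chi:\mathbb F\to\{\pm1\}$ with $\chi(1)=-1$. On $V=\mathbb F^d\times\{0,1\}$ define

$$
g_j(\xi,1)=\chi(f_j(\xi)),\qquad g_j(\xi,0)=1,\qquad c_S=\prod_{j\in S}g_j\quad(S\subseteq[k]).
$$

Thus $c_S\in\{\pm1\}^V$ is the codeword of the set $S$. For $j\in[k]$ and $v,v'\in\mathbb F^d$, define $q$ query positions by

$$
l_0=(v,0),\qquad l_\lambda=(\xi_j+\lambda v+\lambda^2v',\,1)\quad(\lambda\in\mathbb F\setminus\{0\}).
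$$

Along this curve, $\sum_{i\in S}f_i$ is a polynomial in $\lambda$ of degree at most $q-2$, so its values over $\mathbb F$ sum to zero. Applying $\chi$ gives

$$
\prod_{\lambda\in\mathbb F}c_S(l_\lambda)=\begin{cases}-1&j\in S,\\+1&j\notin S.\end{cases} \tag{5}
$$

For $\lambda\ne\lambda'$, the map $(v,v')\mapsto(l_\lambda,l_{\lambda'})$ is injective. This is immediate if one index is zero, and otherwise follows from $\lambda\lambda'(\lambda'-\lambda)\ne0$.

Testing the parity (5) directly by half-spaces would take exponentially many rows in $q$. We avoid this by storing all pairwise products of code symbols. Put

$$
\nu_S=(1,\ c_S\otimes c_S)\in\mathbb R\oplus L^2(V^2).
$$

**Lemma 4.1** (A one-sided decoder). *There are blocks $T_1,\dots,T_k$ on $\mathbb R\oplus L^2(V^2)$, each with $q^{2d+1}/2$ rows and norm at most 1, such that for every $S\subseteq[k]$,*

$$
T_j\nu_S\le0\quad(j\in S),\qquad\qquad\|(T_j\nu_S)_+\|^2\ge8q^{-5}\quad(j\notin S).
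$$

*Proof.* Order $\mathbb F$ arbitrarily. Let $\tau^r\in\{\pm1\}^{\mathbb F}$ equal $-1$ exactly on the first $r$ elements. Index the rows by $v,v'$ and $r\in\{0,2,\dots,q-2\}$, and set

$$
\big(T_j(b,z)\big)_{v,v',r}=-\frac1{2q^2}\Big[(q-4)b+\sum_{\lambda\ne\lambda'}\tau^r_\lambda\tau^r_{\lambda'}\,z(l_\lambda,l_{\lambda'})\Big].
$$

By injectivity and $|V|^2=4q^{2d}$, each term of the sum has $L^2$ norm at most $2\|z\|$. Since $q-4+2q(q-1)\le2q^2$, we get $\|T_j\|\le1$.

Let $Y_r=\sum_\lambda\tau^r_\lambda c_S(l_\lambda)$. At $\nu_S$ the row equals $(4-Y_r^2)/(2q^2)$. Because $4$ divides $q$, a sum of $q$ signs is $0\bmod4$ when their product is $+1$, and $2\bmod4$ otherwise.

If $j\in S$, then (5) gives $Y_r\equiv2\pmod4$ for every even $r$. All rows are then nonpositive.

If $j\notin S$, consider the even integers $Y_0,Y_1,\dots,Y_q=-Y_0$. They move in steps of $\pm2$, so $Y_r=0$ for some $r<q$. By (5), this $r$ is even. Hence at least a fraction $2/q$ of the rows equal $2/q^2$. ∎

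### 4.2 The limit of the GLM-tron

It remains to make the algorithm reach a multiple of $\nu_S$, where $S$ is its training set. We do so with additional rows of rapidly decreasing size, which act one after another.

**Lemma 4.2** (Separation of time scales). *Let $F_0,\dots,F_R$ be nonnegative convex functions with Lipschitz gradients, and let $\vartheta_0,\dots,\vartheta_R$ be points. Suppose that for each $i\ge1$ the gradient flow of $F_i$ from $\vartheta_{i-1}$ converges to $\vartheta_i$, that $F_i(\vartheta_i)=0$, and that $F_0,\dots,F_{i-1}$ vanish along this flow.*

*Then for every $\eta>0$ there is $\rho>0$ with the following property. For any positive weights with $\omega_{i+1}\le\rho\,\omega_i$ for $1\le i<R$, the gradient flow of $F_0+\sum_{i\ge1}\omega_iF_i$ from $\vartheta_0$ eventually stays within $\eta$ of $\vartheta_R$.*

*Proof.* Let $\zeta_i$ be the $i$th flow. Choose $t_0$ with $\|\zeta_i(t_0)-\vartheta_i\|\le\eta/(2R)$ for all $i$, and let $G$ bound all the gradients along these flows.

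A nonnegative differentiable function has zero gradient wherever it vanishes. So for $\rho\le1$ and the curve $t\mapsto\zeta_i(\omega_it)$, the integrand in (3) is at most $R\rho\,\omega_iG$. Follow this curve for time $t_0/\omega_i$, for $i=1,\dots,R$ in turn. The true flow ends within $\eta/2+R^2\rho Gt_0$ of $\vartheta_R$, which is at most $\eta$ for small $\rho$. Since $\vartheta_R$ is stationary, (3) shows that the distance cannot increase afterwards. ∎

**Theorem 4.1** (Memorization by the GLM-tron). *For $q,d,k$ as above, there are matrices $A(1),\dots,A(k)$ of norm at most 1 with at most $16dq^{2d+1}$ rows, and a vector $\theta$ with $\|\theta\|\le1/2$, with the following property. Take any dataset $x_1,\dots,x_m\in[k]$ with $1\le m\le k$, and let $S$ be its set of inputs. Then the minimum-norm interpolator is $\theta$, while the limit of the GLM-tron satisfies*

$$
\big\|u(A(j)\hat\theta_\infty)-u(A(j)\theta)\big\|^2\ge\frac{1}{3600\,q^5}\qquad\text{for every }j\notin S.
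$$

*Proof.* The parameters are:

- two scalars $a_0,a_1$;
- *registers* $(w_i^+,w_i^-)\in L^2(V)\oplus L^2(V)$ for $0\le i\le2k$;
- a pair $(b,z)\in\mathbb R\oplus L^2(V^2)$.

Before the final rescaling, $\theta$ has $a_0=a_1=1$ and all other coordinates zero. For $c\in\{\pm1\}^V$ and $\alpha>0$, we say that register $i$ *holds* $\alpha c$ if $w_i^s(l)=\alpha\mathbf 1[c(l)=s]$ and all other registers are zero.

We describe an ordered list of stages, each a collection of rows. Each input carries some of the stages. We first run the gradient flows of the stages carried by $S$ one at a time, starting from zero, and check the hypotheses of Lemma 4.2.

*Initialization.* The first stage has the row $a_0$, with label 1, and the row $e=a_0-a_1-\langle\mathbf 1,w_0^+\rangle$, with label 0. Put $e'=1-a_0$. While $a_0,e\ge0$, the flow satisfies

$$
\dot e'=-e'+e,\qquad\dot e=e'-3e,\qquad\dot a_1=e,\qquad\dot w_0^+=e\mathbf 1 .
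$$

From $(e',e)=(1,0)$, the solution of this linear system stays nonnegative, has nonincreasing sum, and tends to zero. Thus $a_0,e\ge0$ throughout. In the limit $a_0=1$, $a_1=1/2$, and register 0 holds $\frac12\mathbf 1$.

The second stage is the row $a_1$, with label 1. It raises $a_1$ to 1 and keeps $e\le0$. Every input carries both stages. Their losses remain zero from now on, because $a_0,a_1$ will not move and the registers will stay nonnegative.

*Transfers.* Let $J_j=[2j-2,2j-1]$. Let $\Pi_j$ be the coarsest partition of $[0,2k]$ into dyadic intervals that contains $J_j$. It has $\log_2(4k)$ members, and $J_j\in\Pi_{j'}$ only if $j=j'$. Order all intervals of $\bigcup_j\Pi_j$ by right endpoint, putting shorter intervals first in case of ties.

Set $K=5k$ and $\phi_r=r\pi/(2K)$. An interval $[i,i']$ contributes $K$ consecutive stages. The $r$th consists of two blocks indexed by $l\in V$,

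$$
\sin\phi_r\;w_i^s(l)-\cos\phi_r\;w_{i'}^{\,s\,g(l)}(l),\qquad s=\pm1, \tag{6}
$$

where $g=g_j$ if $[i,i']=J_j$ and $g=\mathbf 1$ otherwise. Input $j$ carries the stages of the intervals in $\Pi_j$.

The flow of such a stage moves each coordinate pair in (6) along a straight line to its projection onto a half-plane. A pair in the positive quadrant at polar angle $\phi_{r-1}$ moves to angle $\phi_r$ and shrinks by the factor $\cos(\pi/2K)$. Its angle stays in $[\phi_{r-1},\phi_r]$, so the earlier rows of the same interval stay nonpositive.

Consequently, if register $i$ holds $\alpha c$, the $K$ stages leave register $i'$ holding $\alpha\cos^K(\pi/2K)\,cg$. On the other hand, all rows (6) are nonpositive whenever register $i$ is zero and register $i'$ is nonnegative.

The common refinement of the partitions $\Pi_j$, $j\in S$, consists of the minimal intervals in $\bigcup_{j\in S}\Pi_j$, because dyadic intervals are nested or have disjoint interiors. These minimal intervals tile $[0,2k]$, are processed from left to right, and include $J_j$ exactly when $j\in S$. Each passes the stored word from its left endpoint to its right endpoint.

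Any other carried interval $[i,i']$ is processed when the word is already in register $i'$, so it causes no motion. Once an interval has been processed, its left register stays zero, and its rows stay nonpositive.

At the end, register $2k$ holds $\alpha c_S$, where

$$
\alpha\ge\tfrac12\cos^{2kK}\!\Big(\frac\pi{2K}\Big)\ge\tfrac12\Big(1-\frac{\pi^2k}{4K}\Big)\ge\tfrac14 .
$$

*Products.* Write $\bar w=w_{2k}^+-w_{2k}^-$. The last stage, carried by every input, has four blocks indexed by $(l,l')\in V^2$:

$$
s\,\bar w(l)+s'\,\bar w(l')-b-ss'\,z(l,l'),\qquad s,s'=\pm1. \tag{7}
$$

Suppose $\bar w=\alpha'c_S$ and $(b,z)=\beta\nu_S$ with $\alpha'\ge\beta\ge0$. The row with $(s,s')=(c_S(l),c_S(l'))$ equals $D=2(\alpha'-\beta)$. The other three equal $0$, $0$ and $-2\alpha'-2\beta$. Hence the flow is

$$
(\dot b,\dot z)=D\,\nu_S,\qquad\dot w_{2k}^\pm=\mp2D\,c_S .
$$

It preserves the assumed form, with $\alpha'=\alpha-4\beta$, and $\beta$ increases from 0 to $\alpha/5\ge1/20$. The entries of register $2k$ are $\alpha-2\beta$ and $2\beta$. These are nonnegative, so all earlier losses remain zero.

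*Assembly.* Number the full list of stages $i=1,2,\dots$. Let $A(j)$ consist of the block $\frac12T_j(b,z)$ and the stages carried by $j$, with stage $i$ multiplied by $\rho^i$. For small $\rho$ we have $\|A(j)\|\le1$. The number of rows is

$$
3+2|V|K\log_2(4k)+4|V|^2+\tfrac12q^{2d+1}\le16dq^{2d+1},
$$

using $|V|=2q^d$, $k\le q^d$ and $\log_2(4k)\le5dq/8$.

Let $F_0$ be the part of the empirical matching loss that comes from the blocks $T_j$, $j\in S$. Along all the flows above, $(b,z)$ is a nonnegative multiple of $\nu_S$, so $F_0=0$ by Lemma 4.1. A carried stage $i$ has weight between $\rho^{2i}/k$ and $\rho^{2i}$. Successive weights therefore have ratio at most $k\rho^2$.

Apply Lemma 4.2 with $\eta=q^{-5/2}/25$. There are finitely many datasets, so one value of $\rho$ serves for all of them. For $j\notin S$, the $(b,z)$ component of $\hat\theta_\infty$ then satisfies

$$
\big\|\big(\tfrac12T_j(b,z)\big)_+\big\|\ge\frac12\Big(\frac{\sqrt8}{20}-\frac1{25}\Big)q^{-5/2}\ge\frac{q^{-5/2}}{20}.
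$$

These rows have zero labels. Dividing $\theta$ by 3 gives the stated error.

Finally, every interpolator agrees with $\theta$ in $a_0$ and $a_1$, and the other coordinates of $\theta$ vanish. So $\theta$ has minimum norm. ∎

Since $\|\hat\theta(t)\|\le2\|\theta\|\le1$, no preactivation exceeds 1. The theorem thus also holds for the clipped link $\min\{1,s_+\}$, which takes values in $[0,1]$ as Boffi and Slotine require.

**Corollary 4.1** (Polynomial dependence on the number of outputs). *As $n\to\infty$, uniformly in $m\ge1$,*

$$
\mathcal E(n,m)\ge n^{-o(1)}\min\{1,\sqrt n/m\}.
$$

*Proof.* Let $\varpi=\min\{1,k/(8m)\}$. Draw the input uniformly from $[k]$ with probability $\varpi$, and otherwise use an input with $A(x)=0$. Such null examples only rescale time.

The number of non-null examples is binomial with mean in $[1,k/8]$. It lies in $[1,k/2]$ with probability at least $1-e^{-1}-1/4>1/3$. On this event the unseen inputs in $[k]$ have total probability at least $\varpi/2$. Therefore

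$$
\mathcal E(n,m)=\Omega\big(q^{-5}\min\{1,k/m\}\big)\qquad\text{whenever }n\ge16dq^{2d+1}. \tag{8}
$$

Take $q=2^{\lceil\sqrt{\log_2n}\rceil}$ and the largest admissible $d$. Then $d\le\sqrt{\log_2n}$, so both $q$ and $(2d)^d$ are $n^{o(1)}$. Maximality of $d$ gives $q^d\ge n^{1/2-o(1)}$. By (4), $k\ge n^{1/2-o(1)}$. ∎

Keeping $q$ fixed in (8) gives another regime. The risk is then bounded below by a constant depending only on $q$, for $m$ up to order $(\log n)^{q/2-1}$.

### 4.3 Implicit regularization

In Theorem 4.1, the minimum-norm interpolator would have repaired the failure. If the distribution may depend on the sample size, then neither exact minimization of the potential nor a change to another well-conditioned potential is a remedy.

**Theorem 4.2** (One problem for all well-conditioned potentials). *Let $q,d,k$ be as above, let $1\le m\le k/2$, and let $\kappa\ge1$. There is a ReLU problem with $O(q^{2d+1})$ outputs such that the following holds with probability at least $7/8$. For every $\kappa$-conditioned $\psi$, both the limit of the Reflectron and $\arg\min_{\mathcal A}\psi$ have risk $\Omega(\kappa^{-2}q^{-5})$.*

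The proof is in Appendix A.2. With parameters chosen as in Corollary 4.1, the risk is $\kappa^{-2}n^{-o(1)}$ for sample sizes up to $n^{1/2-o(1)}$. The proof also covers discrete-time and minibatch versions of (1), with arbitrary nonnegative step sizes, whenever they converge to an interpolator. This includes the original GLM-tron iteration, which is gradient descent with unit step on a 1-smooth convex function.

The dependence on $m$ is unavoidable for the minimizers $\theta_m=\arg\min_{\mathcal A}\psi$. Along a growing sample the sets $\mathcal A$ are convex and nested, so

$$
\|u(A(x_{m+1})\theta_m)-y_{m+1}\|^2\le\|\theta_{m+1}-\theta_m\|^2\le2\psi(\theta_{m+1})-2\psi(\theta_m).
$$

Thus $\sum_m\mathbb E\,\varepsilon(\theta_m)\le\kappa$ for every fixed problem. For the limit of the GLM-tron, Theorem 4.1 with uniform inputs makes the same sum at least $n^{1/2-o(1)}$.

## 5 Sharpness

For uniform convergence we can determine the exponent exactly. Let $\mathcal U(n,m)$ be the supremum, over ReLU problems with $n$ outputs, of

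$$
\mathbb E\sup_{\|\hat\theta-\theta\|\le1}\big|\varepsilon(\hat\theta)-\hat\varepsilon(\hat\theta)\big| .
$$

**Theorem 5.1** (Uniform convergence with weight sharing). *As $n\to\infty$, uniformly in $m\ge1$,*

$$
n^{-o(1)}\min\{1,\sqrt{n/m}\}\le\mathcal U(n,m)\le\min\{1,12\sqrt{n/m}\}.
$$

*The upper bound holds for every link and every $n$.*

The proof is in Appendix A.3. The upper bound is a direct application of Maurer's inequality, and the lower bound is the new part. At unit scale, the factor $n^{3/2}$ in the uniform convergence step of Boffi and Slotine (2020, Theorem 4.2) can therefore be replaced by $n^{1/2}$, and by no smaller power.

For the limit of the GLM-tron we have not closed the gap between the exponents $1/2$ and $1$. Our construction loses a square root by storing $c_S\otimes c_S$. The next result shows what an improved upper bound would entail.

**Proposition 5.1** (Short codes give bad limits). *Fix $r\ge2$ and $\delta>0$. Let $g_1,\dots,g_k\in\{\pm1\}^N$ and $c_S=\prod_{j\in S}g_j$. Suppose that for each $j$ there are at least $\delta N$ disjoint $r$-subsets $Q\subseteq[N]$ such that, for all $S$, $\prod_{l\in Q}c_S(l)=-1$ exactly when $j\in S$. Then for large $k$,*

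$$
\mathcal E(n,\lfloor k/2\rfloor)=\Omega_{r,\delta}(1)\qquad\text{for some }n=O_r(N\log k).
$$

The proof is in Appendix A.4. The hypothesis is the usual normal form of a binary linear $r$-query locally decodable code. A bound $\mathcal E(n,m)\le n^\gamma\,\mathrm{polylog}(nm)/m$ with $\gamma<1$ would thus imply $N\ge k^{1/\gamma-o(1)}$ for every constant $r$. The best lower bounds we know have exponent $r/(r-2)$, which tends to 1 (Kerenidis and de Wolf, 2004; Basu et al., 2024; Janzer and Manohar, 2024).

## 6 Broader Impact

We showed that invertibility of the link has a large statistical effect when weights are shared. With it, the risk of the converged Reflectron is logarithmic in the number of outputs. For the ReLU it can be polynomial, even on noiseless data.

Our examples are worst-case constructions. Theorem 4.1 uses widely separated time scales, and Theorem 4.2 does not cover degenerate potentials such as the entropy. We make no claim that typical convolutional layers behave this way. The results show that norm bounds and exact realizability alone do not justify training to convergence. For the GLM-tron, early stopping gives a guarantee with no dependence on $n$.

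## A Omitted proofs

### A.1 Proof of Proposition 3.1

*Part 1.* Let $M_i=A(x_i)^TA(x_i)$, $\Sigma=\mathbb EM_i$ and $c_0=1-1/e$. Then $0\preceq M_i\preceq I$ and $\operatorname{tr}\Sigma\le n$. Convexity gives $\mathbb Ee^{-M_i}\preceq I-c_0\Sigma$, and hence $\log\mathbb Ee^{-M_i}\preceq-c_0\Sigma$.

For $X=c_0m\Sigma-\sum_iM_i$, Lemma B.1 gives $\mathbb E\operatorname{tr}e^X\le p$. Let $\varphi(s)=e^s-1-s\ge0$ and $\Lambda=\max\{0,\lambda_{\max}(X)\}$. Then

$$
\varphi(\mathbb E\Lambda)\le\mathbb E\operatorname{tr}\varphi(X)\le-\operatorname{tr}\mathbb EX\le nm,
$$

so $\mathbb E\Lambda=O(\log(2nm))$. Put $\xi=\hat\theta_\infty-\theta$. Injectivity of $u$ gives $M_i\xi=0$ for all $i$. By Lemma 2.1,

$$
\varepsilon(\hat\theta_\infty)\le\xi^T\Sigma\xi=\frac{\xi^TX\xi}{c_0m}\le\frac{\kappa\Lambda}{c_0m}.
$$

*Part 2.* The $r$th summand of (2) is a nonnegative 1-smooth function of $s=(A(x)\xi)_r$, bounded by $s^2/2$. It vanishes on the sample at $\xi=\hat\theta_\infty-\theta$, and $\|\xi\|^2\le\kappa$. Apply Theorem B.1 and integrate the tail. The expected population value of this summand is $O(\kappa\log^3(2m)/m)$. Sum over $r$ and use $\varepsilon\le2\mathbb E_x\ell$.

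*Part 3.* Draw $m+1$ examples with losses $\ell_0,\dots,\ell_m$. Let $\zeta$ and $\zeta^i$ be the gradient flows from zero of $F=\frac1m\sum_i\ell_i$ and $F-\ell_i/m$, respectively. Convexity gives $\frac d{dt}\frac12\|\zeta-\theta\|^2\le-F(\zeta)$. Hence $\int_0^tF(\zeta)\le\frac12$ and $F(\zeta(t))\le1/(2t)$. By (3) and Cauchy–Schwarz,

$$
\sum_i\|\zeta^i(t)-\zeta(t)\|^2\le\frac t{m^2}\int_0^t\sum_i\|\nabla\ell_i(\zeta)\|^2\le\frac tm .
$$

Smoothness gives $\ell_i(\zeta^i)\le2\ell_i(\zeta)+\|\zeta^i-\zeta\|^2$. Therefore $\sum_i\ell_i(\zeta^i(t))\le m/t+t/m$. Each $\zeta^i$ is the GLM-tron on $m$ examples independent of the $i$th. Take $t=m$ and expectations. ∎

### A.2 Proof of Theorem 4.2

Inputs $x=(j,j')$ are uniform on $[k]^2$. The $m$ inputs are distinct with probability at least $1-m^2/(2k^2)\ge7/8$. Assume this event, and let $S$ be the set of their first coordinates.

*Construction.* Put $\eta=1/(4\kappa)$. The parameters are $a_0,a_1$, the pair $(b,z)$, and auxiliary variables $e_x$, $o_j$, $\pi_{l,j}$ for $x\in[k]^2$, $j\in[k]$, $l\in V$. Each auxiliary variable is a large fixed multiple of a Euclidean coordinate. We choose the multiple so that auxiliary values in $[-1,1]$ have total norm at most 1. The vector $\theta$ has $(a_0,a_1)=(\eta,1)$ and zeros elsewhere.

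Every input carries the row $a_0$, with label $\eta$. It also carries zero-label rows expressing the homogeneous constraints

$$
b=a_0-\eta a_1,\qquad e_x\ge0,\qquad\sum_xe_x\le mb,\qquad e_{(j,j')}\le o_j\le\min\Big\{b,\sum_{j''}e_{(j,j'')}\Big\},
$$

for all values of the indices.

For linear forms $f,f',f''$, a *gate* $(f,f')\to f''$ is the set of four constraints $sf+s'f'-b-ss'f''\le0$, as in (7). If $b\ge0$, $f=bc$ and $f'=bc'$ for signs $c,c'$, the gate holds exactly when $f''=bcc'$. With $\pi_{l,0}=b$, every input carries all the gates

$$
\big(\pi_{l,j-1},\ b-(1-g_j(l))\,o_j\big)\to\pi_{l,j},\qquad\qquad(\pi_{l,k},\pi_{l',k})\to z(l,l').
$$

There are $O(q^{2d})$ common rows in total. In addition, input $x=(j,j')$ carries the constraint $b\le e_x$ and the block $\frac12T_j(b,z)$. Scale all rows other than this block by a small constant, so that $\|A(x)\|\le1$.

*The interpolators form a ray.* The $m$ distinct constraints $b\le e_x$ exhaust the budget $mb$. Hence $e_x=b$ on the sample and $e_x=0$ elsewhere, with $b\ge0$. It follows in turn that $o_j=b\mathbf 1[j\in S]$, that $\pi_{l,k}=b\,c_S(l)$, and that $(b,z)=b\,\nu_S$. Conversely, these values satisfy all the constraints, including those of $T_j$ for $j\in S$. Thus

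$$
\mathcal A=\{\theta+\mu h:\mu\ge0\},\qquad h=\eta\nu-\theta .
$$

Here $\nu$ has $(a_0,a_1)=(1,0)$, $(b,z)=\nu_S$, and auxiliary values in $[-1,1]$. In particular $\|\nu\|\le2$.

*Position on the ray.* Both estimators in the theorem satisfy

$$
\langle\nabla\psi(\hat\theta),h\rangle\ge0. \tag{9}
$$

For the minimizer of $\psi$, this is first-order optimality. For the Reflectron, note that the row $a_0$ vanishes on $h$. Every other training row vanishes on $\theta$ and is nonpositive on $\theta+h$, so it is nonpositive on $h$. Its residual is always nonnegative. Hence each term of (1) has nonnegative inner product with $h$, and (9) holds at all times. The same reasoning applies to discrete and minibatch updates.

Write $\hat\theta=\theta+\mu h$. If $\mu<1$, then $(1-\mu)h=\eta\nu-\hat\theta$, so (9) gives

$$
\|\hat\theta\|^2\le\langle\nabla\psi(\hat\theta),\hat\theta\rangle\le\eta\langle\nabla\psi(\hat\theta),\nu\rangle\le2\eta\kappa\|\hat\theta\|=\tfrac12\|\hat\theta\| .
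$$

The $a_1$ coordinate of $\hat\theta$ is $1-\mu$. So $\mu\ge1/2$ in every case, and $b=\mu\eta\ge1/(8\kappa)$.

A fresh input has $j\notin S$ with probability at least $1/2$. Lemma 4.1 then gives

$$
\varepsilon(\hat\theta)\ge\frac12\cdot\frac{b^2}4\cdot8q^{-5}\ge\frac1{64\kappa^2q^5}.
$$

Rescaling $\theta$ completes the proof. ∎

### A.3 Proof of Theorem 5.1

*Upper bound.* All squared errors lie in $[0,1]$. Write $A_i=A(x_i)$ and $h_i(s)=\|u(A_i\theta+s)-u(A_i\theta)\|^2$. On the unit ball, $h_i$ is 2-Lipschitz and vanishes at zero. Symmetrization and Theorem B.2 bound the expected deviation by

$$
\frac4m\mathbb E\sup_{\|\xi\|\le1}\sum_i\sigma_ih_i(A_i\xi)\le\frac{8\sqrt2}m\,\mathbb E\Big\|\sum_iA_i^T\boldsymbol\sigma_i\Big\|\le8\sqrt{2n/m}.
$$

The last step uses $\|A_i\|_F^2\le n$.

*Lower bound.* Here we need not interpolate, so the codeword itself suffices. Take $\theta=0$ and parameters $(b,w)\in\mathbb R\oplus L^2(V)$. Use the queries of Section 4.1 with $v'=0$. For each $j$, define the block indexed by $v\in\mathbb F^d$,

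$$
P=\tfrac12\Big(qb+\sum_\lambda w(l_\lambda)\Big).
$$

Each map $v\mapsto l_\lambda$ is injective, so this block has norm at most $q$. At $(1,c_S)$, the value $P\in\{0,\dots,q\}$ counts the queried symbols equal to $+1$. By (5), it is even exactly when $j\notin S$.

For integers $0\le P\le q$ we have

$$
2(P+1)^2-\sum_{i=0}^q(-1)^i(2P-2i+1)_+^2=\mathbf 1[P\text{ even}]. \tag{10}
$$

Indeed, the left side is 1 at $P=0$, and its values at $P$ and $P-1$ sum to $2(P+1)^2+2P^2-(2P+1)^2=1$.

Let the input $(j,s)$ be uniform on $[k]\times\{\pm1\}$. Input $(j,+1)$ carries the block $\sqrt2(P+b)$ and the blocks $2P-(2i-1)b$ for odd $i\in\{0,\dots,q\}$. Input $(j,-1)$ carries the latter blocks for even $i$. Each input has at most $q$ blocks of norm at most $4q$. After division by $4q^{3/2}$, its matrix has norm at most 1 and at most $q^{d+1}$ rows.

Consider the unit vectors $\hat\theta_S=(1,c_S)/\sqrt2$. By (10), the squared error on $(j,+1)$ exceeds that on $(j,-1)$ by $\gamma\mathbf 1[j\notin S]$, where $\gamma=1/(32q^3)$. For a sample $(j_i,s_i)_{i\le m}$, put $\Delta_j=\sum_{i:j_i=j}s_i$. Then

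$$
\hat\varepsilon(\hat\theta_S)-\varepsilon(\hat\theta_S)=G_S+\frac\gamma{2m}\sum_{j\notin S}\Delta_j,
$$

where $G_S$ does not depend on the signs $s_i$. Negating all signs preserves the distribution of the sample. The triangle inequality therefore gives

$$
\mathbb E\max_S|\hat\varepsilon(\hat\theta_S)-\varepsilon(\hat\theta_S)|\ge\frac\gamma{2m}\mathbb E\max_S\Big|\sum_{j\notin S}\Delta_j\Big|\ge\frac\gamma{4m}\sum_j\mathbb E|\Delta_j| .
$$

With $\mu=m/k$ we have $\mathbb E\Delta_j^2=\mu$ and $\mathbb E\Delta_j^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|\Delta_j|\ge\mu/\sqrt{1+3\mu}$. The expected deviation is thus at least $\frac\gamma8\min\{1,\sqrt{k/m}\}$.

Take $q=2^{\lceil\sqrt{\log_2n}\rceil}$ and the largest $d$ with $q^{d+1}\le n$. Then $\gamma=n^{-o(1)}$, and (4) gives $k\ge n^{1-o(1)}$. ∎

### A.4 Proof of Proposition 5.1

Use the construction of Appendix A.2 with $\kappa=1$, $m=\lfloor k/2\rfloor$ and $V=[N]$. Let $z\in L^2(V)$, and replace the last layer of gates by the constraints $z(l)=\pi_{l,k}$. The role of $\nu_S$ is now played by $(1,c_S)$, which has the same norm.

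Replace $T_j$ by the block with rows

$$
\sum_{l\in Q}\tau_lz(l)-(r-2)b,
$$

indexed by the decoding sets $Q$ of $j$ and the sign patterns $\tau\in\{\pm1\}^Q$ with product $+1$. At $(1,c_S)$, such a row equals 2 if $\tau=c_S|_Q$ and is nonpositive otherwise. So no row is positive when $j\in S$, and a fraction $2^{1-r}$ of the rows equal 2 when $j\notin S$. The block has at most $2^rN$ rows. By disjointness its norm is at most $r/\sqrt\delta+r$, and we divide by this constant.

The map $S\mapsto c_S$ is injective, so $k\le N$ and there are $O(kN)$ common rows. Split them into $\lceil k/(8\log k)\rceil$ groups of $O(N\log k)$ rows each. Let every example carry just one group, chosen independently and uniformly.

By a union bound, all groups appear in the sample with probability $1-o(1)$. When they do, and the pairs $(j,j')$ are distinct, the interpolators form the same ray as in Appendix A.2. The rest of that proof applies unchanged and gives risk $\Omega_{r,\delta}(1)$. ∎

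## B Required results

**Lemma B.1** (Tropp, 2012, Lemma 3.4). *For independent bounded random symmetric matrices $X_0,\dots,X_m$,*

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).
$$

**Theorem B.1** (Srebro et al., 2010, Theorem 1, specialized to linear predictors). *Let $\|a(x)\|\le1$. Let $\phi(s;x)\ge0$ have a 1-Lipschitz derivative in $s$, and be at most $B^2$ for $|s|\le B$. With probability at least $1-\delta$ over $m$ independent examples, every $\xi$ with $\|\xi\|\le B$ and zero empirical loss satisfies*

$$
\mathbb E_x\,\phi(\langle a(x),\xi\rangle;x)=O\Big(B^2\,\frac{\log^3(2m)+\log(1/\delta)}m\Big).
$$

**Theorem B.2** (Vector contraction; Maurer, 2016). *Let $\|A_i\|\le1$, and let $h_i$ be $L$-Lipschitz on the unit ball of $\mathbb R^n$. For independent uniform signs $\sigma_i$ and independent uniform sign vectors $\boldsymbol\sigma_i\in\{\pm1\}^n$,*

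$$
\mathbb E\sup_{\|\xi\|\le1}\sum_i\sigma_ih_i(A_i\xi)\le\sqrt2\,L\;\mathbb E\sup_{\|\xi\|\le1}\sum_i\langle\boldsymbol\sigma_i,A_i\xi\rangle .
$$
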